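# Network Identification from a Single Sensor in Polynomial Time and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing steady-state methods for identifying a passive multi-agent network read the output of every agent. We show that for nonlinear agents one output can suffice, at polynomial cost. We consider connected undirected networks of $n$ agents, all of which accept constant inputs and have increasing, differentiable steady-state relations. For linear controllers, the response of one agent determines all weights and all steady-state relations if and only if no other agent is linear. Our main result is a randomized polynomial-time algorithm that recovers the weights despite inverse-polynomial measurement errors. It needs no model of the agents. It assumes smooth relations with exponentially decaying curvature, and polynomial bounds on the weights, the nonlinearities and the attenuation toward the sensor. In contrast, on a family of graphs covered by the algorithm, identical first-order linear agents require $\Omega(n/\log^3 n)$ sensors at this noise level, even if transients are recorded. For identical nonlinear agents with odd, possibly nonlinear, controllers, we also obtain a closed formula for the Laplacian. We apply the results to a neural network model.

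## I. Introduction

The interaction graph of a multi-agent system is often unknown, and must be inferred from the response of the system to probing. In neuroscience, biology and infrastructure networks, the agents are nonlinear and poorly modeled, measurements are noisy, and few outputs can be recorded. A useful identification theory has to face these difficulties together.

Steady-state probing was used for network reconstruction in [1]. Sharf and Zelazo [2] based it on passivity theory. They proved that a generic constant input, called an indication vector, separates all unweighted graphs when the model is known and all outputs are measured. For nonlinear agents their decoder is an exponentially large look-up table. For linear agents, a radix encoding lets each agent compute one row of a matrix whose inverse reveals the graph. Their later work [3] treats weighted nonlinear networks in polynomial time by linearizing the steady-state equation, again reading every output.

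Partial measurement has mostly been studied as a question of uniqueness. Graph conditions for linear networks appear in [4], and spectral information is extracted from few sensors in [5]. Vizuete and Hendrickx [6] showed that nonlinearity reduces the number of sensors needed. In a class of fully excited discrete-time networks with known topology, one sensor per sink component determines the edge functions. Vanelli and Hendrickx [7] proved generic local identifiability of the weights from few actuators and sensors, when the topology and the node nonlinearities are known. A derivative-based method for acyclic networks appears in [8]. Nonlinearity is also known to help in inverse problems for neural networks [9] and wave equations [10].

These results leave open whether a large network with cycles can be recovered from one sensor with a reasonable amount of data, precision and computation. Uniqueness alone does not settle this, since we will see that two linear networks can have exponentially close responses. We answer the question for networks in which every agent is actuated. Our contributions are as follows:

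i) For linear controllers and unknown heterogeneous agents, we prove that one sensor determines the network exactly when every unmeasured agent is nonlinear (Theorem 1). No genericity is assumed.

ii) We prove that identical first-order linear agents on dense graphs need $\Omega(n/\log^3n)$ sensors at polynomial signal-to-noise ratio, whatever time-varying inputs are used (Theorem 2).

iii) As our main result, we make i) efficient. Under the quantitative conditions of Definition 1, one sensor recovers all weights with polynomially many experiments, polynomial precision and polynomial time (Theorem 3).

iv) For identical nonlinear agents and odd controllers, we express the Laplacian through the gradient and Hessian of one output (Theorem 4). If the model is known and the graph is unweighted, one high-precision experiment lets every agent compute the whole graph from its own output (Theorem 5).

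The idea behind iii) is to steer the network, using only the sensor, to a steady-state at which every agent has almost zero curvature. There the third derivative of the measured output is essentially a sum of one rank-one term per agent. Agents whose terms are too small to see are then exposed one at a time, while those already found are held nearly still. To separate the terms we adapt Jennrich's matrix-pencil method [11]. Derivatives are decomposed in a related way for shallow feedforward networks in [12].

Section II collects facts about steady-states, and Section III formulates the problems. Section IV studies which networks can be distinguished, and Section V gives the reconstruction algorithms. Section VI treats a neural network. Three auxiliary proofs are in the appendix.

*Notations:* We write $e_j$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $X_j$ for the $j$-th column of a matrix $X$. The norm $\|\cdot\|$ is Euclidean or spectral, $\partial_\xi$ is the derivative in direction $\xi$, and $\log$ is to base two. A weighted graph on $\mathbb V=\{1,\dots,n\}$, $n\ge2$, has weights $a_{ij}=a_{ji}\ge0$, which are positive exactly on its edges. Its Laplacian $L$ has off-diagonal entries $-a_{ij}$ and zero row sums. The letter $C$ denotes a constant that may change between occurrences, and is absolute unless stated otherwise.

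## II. Steady-States of Passive Multi-Agent Systems

### A. The Closed-Loop

Consider agents that are diffusively coupled over a connected weighted graph,
$$\dot x_i=f_i(x_i)+u_i,\qquad y_i=h_i(x_i),\qquad u_i=w_i-\sum_j a_{ij}\,g_{ij}(y_i-y_j).\tag{1}$$
Here $w$ is the exogenous input. We call the controllers *linear* if $g_{ij}(\zeta)=\zeta$.

**Assumption 1.** For every constant $w$, the outputs of (1) converge to a steady-state.

Such convergence is provided by the framework of [13] when the agents are output-strictly maximal equilibrium-independent passive and the controllers are monotone. We use it only to make steady-states measurable.

**Assumption 2.** The steady-state input-output relation of agent $i$ is a $C^1$ function $k_i:\mathbb R\to\mathbb R$ with $k_i'>0$ and $k_i(0)=0$. The controllers $g_{ij}=g_{ji}$ are odd $C^1$ functions with $g_{ij}'>0$ and $g_{ij}'(0)=1$.

Both assumptions stand throughout. For linear controllers, the normalization $k_i(0)=0$ amounts to measuring signals from the unforced steady-state. An agent is called *linear* if $k_i$ is linear.

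### B. The Steady-State Map

Let $\varphi_i=k_i^{-1}$, defined on the open interval $I_i=k_i(\mathbb R)$. From now on $u$ and $y$ denote steady-state values. They satisfy $u_i=\varphi_i(y_i)$ and
$$\varphi_i(y_i)+\sum_j a_{ij}\,g_{ij}(y_i-y_j)=w_i.\tag{2}$$
Let $L_y$ be the Laplacian with weights $a_{ij}g_{ij}'(y_i-y_j)$, and let $d_i$ be its diagonal entries. Derivatives of $\varphi_i$ are evaluated at $y_i$ unless indicated. Define
$$M=\operatorname{diag}(\varphi_i')+L_y,\qquad X=M^{-1}.$$

**Proposition 1.** *The following statements hold.*

*i) Equation (2) defines a diffeomorphism $w\mapsto y$ from $\mathbb R^n$ onto $\prod_i I_i$, with Jacobian $X$.*

*ii) The matrix $X$ is positive definite and has positive entries. For $i\ne j$,*
$$X_{ij}\le \frac{d_i}{d_i+\varphi_i'}\,X_{jj}.\tag{3}$$

*iii) Let $p\le4$ and let all $k_i,g_{ij}$ be $C^p$. Suppose $K\ge n$ bounds the weights, and the derivatives of $k_i,g_{ij}$ of orders $1,\dots,p$ at the steady-state for $w$. Then the derivatives of $y$ at $w$ of orders $1,\dots,p$ are bounded by $K^C$.*

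The proof is in the appendix.

## III. Motivation and Problem Formulation

When all outputs are measured, $X$ can be estimated directly and inverted, as in [3]. We measure only agent 1. An *experiment* applies a constant $w\in\mathbb R^n$ and returns the *response* $F(w)=y_1(w)$, possibly with an error. Write
$$v=\nabla F=Xe_1,\qquad H=\nabla^2F.$$
Linearization now reveals only one column of $X$. Summing the rows of $Mv=e_1$ gives
$$\sum_j\varphi_j'v_j=1,\qquad\text{so that}\qquad \varphi_j'\le 1/v_j.\tag{4}$$

The other columns enter at second order. For linear controllers and $C^2$ agents, differentiating $X=M^{-1}$ gives
$$\partial_\xi X=-X\operatorname{diag}\big(\varphi_j''\,(X\xi)_j\big)X,\qquad H=-X\operatorname{diag}(\varphi_j''v_j)X.\tag{5}$$
For $C^2$ odd controllers, (5) still holds wherever all outputs agree, because $g_{ij}''(0)=0$. The diagonal factor is unknown when the agents are, which leads to two problems.

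**Problem 1.** Decide when $F$ determines the weights and the relations $k_i$.

**Problem 2.** Recover the weights from inexact values of $F$, with polynomial bounds on the number of experiments, the input amplitude, the inverse error tolerance and the running time.

Running time counts arithmetic operations. The measurement error may include the effect of stopping an experiment before convergence.

## IV. Distinguishing Between Networks with Few Sensors

### A. An Exact Criterion

We begin with Problem 1. The proof studies the set of all gradients of $F$. After normalization, this is the solution set of a linear system with interval coefficients, of the kind studied in [14]. One corner of this set encodes the graph.

**Theorem 1.** *Among connected networks on $\mathbb V$ with linear controllers, the weights and steady-state relations of a network are determined by $F$ if and only if none of its agents $2,\dots,n$ is linear.*

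*Proof.* Let $L_0$ be $L$ with its first row and column deleted, and let $b=(a_{1j})_{j\ge2}$. Every component of the graph with node 1 removed contains a neighbor of node 1. Hence, for every vector $\rho\ge0$, the matrix $L_0+\operatorname{diag}\rho$ has an entrywise nonnegative inverse, and
$$p(\rho)=(L_0+\operatorname{diag}\rho)^{-1}b$$
has positive entries. Rows $2,\dots,n$ of $Mv=e_1$ say that $(v_j/v_1)_{j\ge2}=p(\rho)$ with $\rho_j=\varphi_j'(y_j)$. By Proposition 1(i), $F$ therefore determines the set
$$\mathcal P=\{p(\rho):\ \rho_j\in\varphi_j'(I_j)\text{ for all }j\ge2\}.$$

Put $\alpha_j=\inf\varphi_j'$, $W=L_0+\operatorname{diag}\alpha$ and $p^*=p(\alpha)$. Then
$$p^*-p(\rho)=W^{-1}\operatorname{diag}(\rho-\alpha)\,p(\rho).\tag{6}$$
Thus $p^*$ is the coordinatewise supremum of $\mathcal P$. Moreover, the closed convex cone generated by $p^*-\mathcal P$ equals the cone generated by the vectors $W^{-1}e_j$ with agent $j$ nonlinear. One inclusion is immediate from (6). For the other, fix $\rho_j>\alpha_j$ and let $\rho_i\to\alpha_i$ for $i\ne j$.

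Suppose agents $2,\dots,n$ are nonlinear, and a second network, marked by tildes, has the same response. The common cone has nonempty interior, so agents $2,\dots,n$ of the second network are nonlinear too. Hence $\tilde WW^{-1}$ maps the nonnegative orthant onto itself. The rows of $\tilde W$ are therefore positive multiples of the rows of $W$, in some order. Each row has exactly one positive entry, on the diagonal, so $\tilde W=\operatorname{diag}(\theta)W$ with $\theta>0$. Applying this to $p^*$ gives $\tilde b=\operatorname{diag}(\theta)b$.

On the set $\{F=0\}$, the first row of $Mv=e_1$ reads
$$1/v_1=\varphi_1'(0)+d_1-b^Tp.$$
On this set $p$ still ranges over all of $\mathcal P$, which affinely spans $\mathbb R^{n-1}$. Therefore $\tilde b=b$, and $\theta_j=1$ at every neighbor of node 1. Symmetry of $W$ and $\tilde W$ gives $\theta_i=\theta_j$ along every remaining edge. So $\theta=\mathbf 1$ and $\tilde L=L$.

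Next, $\varphi_j'(y_j(w))=(e_1-Lv)_j/v_j$, so the two networks have the same $X(w)$. Since $y(0)=0$, they have the same $y(w)$ and the same $u(w)=w-Ly(w)$. Hence $\tilde k_j=k_j$ for all $j$.

Conversely, suppose $\varphi_\ell(y)=\gamma y$ for some $\ell\ne1$. Put $m=\gamma+d_\ell$ and fix $t\in(0,1)$. For distinct $i,j\neq\ell$, define
$$\tilde a_{i\ell}=ta_{i\ell},\qquad \tilde a_{ij}=a_{ij}+(1-t)\frac{a_{i\ell}a_{\ell j}}m,$$
$$\tilde\varphi_\ell=t\varphi_\ell,\qquad \tilde\varphi_i(y)=\varphi_i(y)+(1-t)\frac{\gamma a_{i\ell}}m\,y.$$
Eliminating $y_\ell$ from the original equations replaces $a_{i\ell}(y_i-y_\ell)$ by
$$\frac{a_{i\ell}}m\Big[\gamma y_i+\sum_ja_{\ell j}(y_i-y_j)\Big]-\frac{a_{i\ell}}m\,w_\ell.$$
In the new network the bracket is multiplied by $t$, and the added terms restore it. The two responses agree, although the weights differ. ∎

The converse is a partial Kron reduction [15]. The direct part used inputs from all of $\mathbb R^n$. The next example shows that a neighborhood of a given input need not suffice, even when every unmeasured agent has nonzero curvature there.

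**Example 1.** Take unit weights on the star with edges $\{1,2\},\{1,3\}$, and on the triangle. Use the same agent 1 in both, and let $\varphi_3(y)=-\varphi_2(-y)$. Locally, set
$$\varphi_2(y)=\ln(1-e^{-y})-y\quad\text{(star)},\qquad \varphi_2(y)=\ln(e^y-1)-3y\quad\text{(triangle)}.$$
Both functions are increasing and strictly concave on $(0,\ln\frac32)$. Substitution in (2) shows that, near $w=(0,-2,2)$, both networks have $y_1=0$ exactly on the surface
$$e^{w_1}+e^{w_2}=1+e^{w_1-w_3}.$$
In both, the level set $y_1=t$ is the translate of this surface by $(\varphi_1(t)+2t,-t,-t)$. The responses thus agree on an open set. Recentering the signals and extending the functions gives networks satisfying Assumption 2. The surface is a double translation surface in the sense of Lie.

### B. The Cost of Linearity

For linear agents, one might hope to make up for missing sensors by recording transients. We show that with few sensors this requires enormous precision. The result is similar in spirit to the control-energy bounds of [16].

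Let $\mathfrak G_n$ be the family of unweighted graphs on $\mathbb V$ whose complement has maximum degree at most $n/4$. These graphs have diameter at most two.

**Theorem 2.** *Let $n\ge4$ and $\alpha>0$, and consider $\dot x=-(\alpha I+L)x+w(t)$ with $x(0)=0$. For every set of $m\ge1$ measured agents, there are distinct $\mathcal G,\mathcal H\in\mathfrak G_n$ such that*
$$|x_i^{\mathcal G}(t)-x_i^{\mathcal H}(t)|\le 2^{-\sqrt{n/(128\,m\log n)}}\ \sup_s\|w(s)\|$$
*for every measured agent $i$, every $t\geq 0$ and every bounded input. Consequently, for fixed $c>0$, a method that identifies every graph in $\mathfrak G_n$ using inputs bounded by $n^c$, while tolerating errors of size $n^{-c}$, needs $m=\Omega(n/\log^3n)$.*

*Proof.* Write $L=nI-\mathbf 1\mathbf 1^T-Z$, where $Z$ is the Laplacian of the complement. Then $Z\mathbf 1=0$ and $\|Z\|\le n/2$, and
$$e^{-(\alpha I+L)t}=e^{-(\alpha+n)t}\Big(e^{t\mathbf 1\mathbf 1^T}+\sum_{p\ge1}\frac{t^p}{p!}Z^p\Big).$$
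Let $r=\lfloor\sqrt{n/(128\,m\log n)}\rfloor$. An entry of $Z^p$ is an integer of modulus at most $(n/2)^p$, so it takes at most $n^{2p}$ values. The measured rows of $Z,\dots,Z^r$ thus take at most $n^{2mnr^2}\le2^{n^2/64}$ values together.

Complements that are bipartite between two fixed sets of size $\lfloor n/4\rfloor$ show that $|\mathfrak G_n|\ge2^{\lfloor n/4\rfloor^2}>2^{n^2/64}$. Hence two graphs share these rows. At a measured agent, the difference of their impulse responses has integrated norm at most
$$\sum_{p>r}\frac{2(n/2)^p}{n^{p+1}}=\frac2n\,2^{-r}\le2^{-r-1}.$$
This proves the inequality. If its right-hand side is within the error tolerance, the outputs of $\mathcal G$ are admissible measurements of $\mathcal H$ for all inputs, including adaptively chosen ones. Excluding this forces $m=\Omega(n/\log^3n)$. ∎

## V. Flat Inputs for Network Detection

### A. Unknown Heterogeneous Agents

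We now solve Problem 2 for the following class.

**Definition 1.** For $K\ge n$, a network with linear controllers belongs to $\mathcal N(K)$ if:

a) $a_{ij}\le K$, and each $k_j$ is $C^4$ with $|k_j^{(p)}|\le K$ for $p=1,\dots,4$;

b) $|k_j''(u)|\le Ke^{-|u|/K}$ for all $j$ and $u$;

c) $\max_u|k_j''(u)|\ge1/K$ for all $j\ne1$;

d) $v_j(0)\ge1/K$ for all $j$.

Conditions a)–c) allow any mixture of tanh, logistic and softplus characteristics, and of smooth nonlinear ones that are affine outside a bounded interval. Gains and thresholds may differ between agents. Condition d) says that the static gain from each input to the sensor is not too small.

**Remark 1.** Let $\bar\alpha=\max_j\varphi_j'(0)$. For an unweighted graph of maximum degree $\Delta$ and diameter $D$, following $Mv=e_1$ along a shortest path gives
$$v_j(0)\ge(\bar\alpha+\Delta)^{-(D+1)}.\tag{7}$$
For bounded $\bar\alpha$, condition d) thus holds with polynomial $K$ on graphs of bounded diameter, and on bounded-degree graphs of logarithmic diameter.

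It also holds on every connected graph whose nonzero weights are at least $4n^2\bar\alpha$. Indeed, (3) and (4) give $v_1\ge1/(n\bar\alpha)$. Since $v^TLv\le v^TMv=v_1$, the Cauchy–Schwarz inequality along a path gives $(v_1-v_j)^2\le v_1/(4n\bar\alpha)\le v_1^2/4$. Long weakly coupled paths, along which signals decay exponentially, require exponential $K$.

**Theorem 3.** *There are an absolute constant $C$ and a randomized algorithm with the following property. The algorithm is given only $n$, $K$, and experiments on a network in $\mathcal N(K)$, each with an arbitrary error of size at most $K^{-C}$. It performs at most $K^C$ experiments, all with $\|w\|\le K^C$, and at most $K^C$ operations. With probability at least $1-1/K$, it returns every weight $a_{ij}$ to within $1/K$.*

The classes increase with $K$, so accuracy and confidence can be improved at polynomial cost. If all nonzero weights exceed $2/K$, thresholding gives the graph exactly.

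We fix conventions for the proof. Let $\sigma=K^{-N}$, where $N$ is a large absolute integer chosen last. By enlarging $K$, we may assume it is an integer with $K\ge N$. We write $A\lesssim B$ if $A\le K^CB$ with $C$ **independent of $N$**. In this subsection and in the appendix, $O(B)$ denotes a quantity of norm $\lesssim B$. For fixed $a>b$, a bound $A\lesssim\sigma^a$ gives $A<\sigma^b$ once $N$ is large.

By Proposition 1(iii), finite differences with step $h$ and measurement error $\varepsilon$ give the derivatives of $F$ up to order three with error $\lesssim h+\varepsilon/h^3$. Taking $h=\sigma^4$ and $\varepsilon=\sigma^{16}$, we can measure them anywhere to within $\sigma^3$.

Call $w$ *regular* if $v_j(w)\ge1/(2K^2)$ for all $j$. At a regular input, (4) and the formulas for derivatives of an inverse function give
$$\|M\|\lesssim 1,\qquad \|X\|\lesssim 1,\qquad |\varphi_j^{(p)}|\lesssim1\quad(1\le p\le4).\tag{8}$$

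The first step removes the curvature of all agents simultaneously.

**Lemma 1.** *With polynomial cost and amplitude, one can compute an input $w^0$ such that $\|w^0\|\lesssim1$ and, for all $j$,*
$$v_j(w^0)\ge K^{-2},\qquad |\varphi_j''(y_j(w^0))|\le\sigma.$$

We call $w^0$ a *flat input*. It is found by gradient descent on $\sum_j1/v_j(w)+\sigma^2\|w\|^2$, as shown in the appendix. A superscript $0$ denotes evaluation at $w^0$.

**Definition 2.** An input $w$ is *quiet* if $\|X(w)-X^0\|\le\sigma^{7/8}$ and $|\varphi_j''(y_j(w))|\le\sigma^{7/8}$ for all $j$.

Quiet inputs are regular. After computing $w^0$, draw $q$ uniformly from $[-1,1]^n$, and put $\nu=\sigma^{7/4}$. The following procedure looks for columns of $X$.

**Detect$(w)$.** Obtain measurements $\hat v,\hat A,\hat B$ of $v,\ \partial_{\mathbf 1}H,\ \partial_qH$ at $w$. For each $\lambda$ in a grid of mesh $\nu$ in $[-1,1]$, maximize $\|\hat Am\|$, to within a factor of two, subject to
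$$\|m\|^2+\nu^{-2}\|(\hat B-\lambda\hat A)m\|^2\le1.\tag{9}$$
This is a symmetric eigenvalue computation. Put $z=\hat Am$. If $\|z\|\ge\sigma$, *report* the index $j$ maximizing $|z_j|$, with *estimate* $\hat v_jz/z_1$ and *strength* $\|z\|$.

**Lemma 2.** *With probability at least $1-1/K$ over $q$, the following hold at every quiet input $w$.*

*i) If $j$ is reported with strength $s$, its estimate equals $X_j(w)+O(\nu/s)$.*

*ii) Each agent $j$ either satisfies $|\varphi_j'''|\lesssim\sigma$, or is reported with strength $s\gtrsim|\varphi_j'''|$.*

The proof is in the appendix. An agent may be exactly linear near the flat input, and then Detect cannot see it there. The algorithm searches for such agents along lines of half-length $R=K^{C_0}$. The integer $C_0$ is fixed below and does not depend on $N$.

**Algorithm 1.**

1. Compute $w^0$ and draw $q$.
2. Run Detect$(w^0)$. Let $S$ consist of node 1 and the reported indices. Set $\hat X_1=\hat v$. For the other $j\in S$, let $\hat X_j$ be the estimate of greatest strength.
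3. While $S\ne\mathbb V$, choose a unit vector $\xi$ orthogonal to all $\hat X_j$, $j\in S$. Run Detect$(w^0+t\xi)$ for $t=\sigma,2\sigma,\dots,R$, and then for $t=-\sigma,-2\sigma,\dots,-R$. Stop the scan at the first report of some $j\notin S$, store its estimate as $\hat X_j$, and add $j$ to $S$. Abort if there is no such report.
4. Return the off-diagonal entries of $-[\hat X_1,\dots,\hat X_n]^{-1}$.

*Proof of Theorem 3.* Assume the event of Lemma 2. Put $\delta_j=\|\hat X_j-X_j^0\|$ and $\beta_j=|\varphi_j'''(y_j^0)|$. We show that throughout the algorithm,
$$\delta_j\le\sigma^{2/3}\quad\text{and}\quad\beta_j\delta_j\le\sigma\qquad\text{for all }j\in S.\tag{10}$$
These inequalities have no implied constants, so errors will not accumulate between rounds.

*Initialization.* For $j=1$ we have $\delta_1\le\sigma^3$. If $j\neq 1$ is reported in Step 2 with greatest strength $s\ge\sigma$, Lemma 2 gives $\delta_j\lesssim\nu/s\le\sigma^{3/4}$ and $\beta_j\lesssim s$. Hence $\beta_j\delta_j\lesssim\nu$, and (10) holds. Every agent outside the initial set $S$ has $\beta_j\lesssim\sigma$.

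*The scanned segments are quiet.* Assume (10), and consider $t\ge0$. The case $t\le0$ is the same. Both inequalities of Definition 2 are strict at $t=0$. Suppose that one first becomes an equality at a time $t_*$ in the scanned segment. On $[0,t_*]$ the inputs are quiet, so (8) applies.

Let $j\notin S$. This agent was not reported at any grid point in $[0,t_*)$, so $|\varphi_j'''|\lesssim\sigma$ at those points. The mesh is $\sigma$, so (8) extends this bound to $[0,t_*]$. Integrating twice, and using $R\lesssim1$ and flatness, we get
$$|\varphi_j''(y_j)|\lesssim\sigma,\qquad|\varphi_j'(y_j)-\varphi_j'(y_j^0)|\lesssim\sigma.$$

Let $j\in S$. Since $\hat X_j^T\xi=0$,
$$|dy_j/dt|=|X_j^T\xi|\le\delta_j+\|X-X^0\|.\tag{11}$$
Thus $|y_j-y_j^0|\lesssim\sigma^{2/3}$, and Taylor's theorem gives
$$|\varphi_j'(y_j)-\varphi_j'(y_j^0)|\lesssim\sigma^{5/3}+\sigma^{4/3}\lesssim\sigma.$$

The two cases together give $\|M-M^0\|\lesssim\sigma$, and hence $\|X-X^0\|\lesssim\sigma$, on $[0,t_*]$. Returning to (11), we obtain the better bound $|y_j-y_j^0|\lesssim\delta_j+\sigma$ for $j\in S$. By (10),
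$$|\varphi_j''(y_j)|\lesssim\sigma+\beta_j(\delta_j+\sigma)+(\delta_j+\sigma)^2\lesssim\sigma.$$
All quantities in Definition 2 are therefore $\lesssim\sigma$ at $t_*$. This contradicts the choice of $t_*$.

*Every scan finds a new agent.* Since $\|X^0\xi\|\ge1/\|M^0\|$, some $j$ satisfies $|(X_j^0)^T\xi|\ge2\kappa$, where $\kappa=K^{-C}$ depends only on the bounds (8). By (10), $j\notin S$. In particular, $j\ne1$. Along the quiet segments, $dy_j/dt$ has constant sign and modulus at least $\kappa$.

Conditions b) and c) provide $u^*$ with $|u^*|\le2K\ln K$ and $|k_j''(u^*)|\ge1/K$. At $y^*=k_j(u^*)$,
$$|\varphi_j''(y^*)|=\frac{|k_j''(u^*)|}{k_j'(u^*)^3}\ge K^{-4}.$$
By a) and Lemma 1, $|y^*|+|y_j^0|\lesssim1$, with an exponent independent of $R$. Fix $C_0$ so that $\kappa R$ exceeds this bound. If a scan ended without a new report, the whole segment $|t|\le R$ would be quiet, and $y_j$ would pass through $y^*$ on it. This is impossible, because $K^{-4}>\sigma^{7/8}$.

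The new report is made at a quiet input. By Lemma 2, the reported agent $j$ has $\delta_j\lesssim\sigma^{3/4}+\sigma^{7/8}$. It also has $\beta_j\lesssim\sigma$, so (10) is preserved.

*Conclusion.* After at most $n-1$ scans, $\hat X=X^0+O(\sigma^{2/3})$. By (8), $\hat X^{-1}=M^0+O(\sigma^{2/3})$, and the off-diagonal entries of $M^0$ are $-a_{ij}$. The error is below $1/K$ for large $N$. There are at most $1+2nR/\sigma$ calls to Detect, each of polynomial cost. ∎

**Remark 2.** Independent zero-mean measurement noise of variance one can also be tolerated. Repeat each experiment polynomially many times and average. Chebyshev's inequality and a union bound bring all errors below $K^{-C}$, at an additional failure probability of $1/K$.

### B. Identical Agents with Nonlinear Controllers

When the agents are identical, no search is needed, and the controllers may be unknown and nonlinear. The answer is a matrix geometric mean [17].

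**Theorem 4.** *Let all agents have the same relation $k\in C^3$, and let the controllers be $C^3$. Let $k''(\omega)\ne0$, evaluate $v$ and $H$ at $w=\omega\mathbf 1$, and put*
$$V=\operatorname{diag}(v),\qquad P=\frac{(\mathbf 1^Tv)^3}{\mathbf 1^TH\mathbf 1}\,H.$$
*Then*
$$L=V^{1/2}\big(V^{1/2}PV^{1/2}\big)^{-1/2}V^{1/2}-\frac1{\mathbf 1^Tv}\,I.\tag{12}$$
*Suppose also that $K\ge n$ bounds the weights, the first three derivatives of $k$ and $g_{ij}$, and the numbers $1/|k''(\omega)|$ and $1/v_j$. Then, given $\omega$, the weights are recovered to within $1/K$ from $(n+1)(n+2)/2$ experiments with errors at most $K^{-C}$.*

*Proof.* The steady-state for $\omega\mathbf 1$ is $k(\omega)\mathbf 1$. Differentiating $F(\omega\mathbf 1)=k(\omega)$ gives $\mathbf 1^Tv=k'(\omega)$ and $\mathbf 1^TH\mathbf 1=k''(\omega)$. Also $M=I/k'(\omega)+L$ and $\varphi''=-k''/(k')^3$. Hence (5) becomes $P=XVX$, or
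$$V^{1/2}PV^{1/2}=\big(V^{1/2}XV^{1/2}\big)^2.$$
Since $X$ is positive definite, uniqueness of the positive definite square root yields (12).

Forward differences at $\omega\mathbf 1$, $\omega\mathbf 1+he_i$ and $\omega\mathbf 1+h(e_i+e_j)$, $i\le j$, give $v$ and $H$ with error at most $K^C(h+\varepsilon/h^2)$. The matrices $V$ and $V^{1/2}PV^{1/2}$ have spectra in $[K^{-C},K^C]$, and both scalar denominators have modulus at least $1/K$. Formula (12) is therefore $K^C$-Lipschitz on a neighborhood of radius $K^{-C}$. Take $\varepsilon=h^3$, with $h$ a sufficiently small inverse power of $K$. ∎

The number of experiments is asymptotically optimal among non-adaptive designs. By invariance of domain, fewer than $n(n-1)/2$ continuous scalar measurements cannot determine $n(n-1)/2$ free weights.

Combining (12) with the radix idea of [2] gives an indication vector that each agent can decode alone.

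**Theorem 5.** *Fix a known nonlinear relation $k\in C^3$ for all agents, and a known controller $g\in C^3$ for all edges. For each $n$ there is one constant input with the following property. On every connected unweighted graph, each agent can compute the entire graph from $O(n^4\log n)$ bits of its own steady-state output, in time polynomial in $n$. The decoder is supplied with two real constants depending on $k$, to the same precision.*

*Proof.* In this proof, constants may depend on $k$ and $g$. Since $k'$ is strictly monotone on some interval where $k''\neq0$, we can choose $\omega$ with $k''(\omega)\ne0$ and $\alpha=1/k'(\omega)$ rational. The two constants are $k(\omega)$ and $\gamma=\alpha^3k''(\omega)$.

Fix an agent $i$. Let $X=(\alpha I+L)^{-1}$, $v=Xe_i$ and $P=X\operatorname{diag}(v)X$. The entries of $v$ and $P$ are bounded rationals. By Cramer's rule and Hadamard's inequality, their denominators are at most $Q=n^{C_1n}$, where $C_1$ is a large integer. Set
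$$T=7n^3,\qquad s_j=T+j+2nj^2,\qquad t=Q^{-3},\qquad w_j=\omega+t^{s_j}.$$
The $s_j$ are distinct and lie in $(T,2T)$. The sums $s_j+s_l$, $j\le l$, lie in $(2T,3T)$. They are distinct, because such a sum determines $j+l$ by reduction modulo $2n$, and then determines $j^2+l^2$.

For inputs within distance one of $\omega\mathbf 1$ in each coordinate, equation (2) at the largest and smallest outputs shows that all $u_j$ lie in $[\omega-1,\omega+1]$. Proposition 1(iii) and (5) then give
$$y_i=k(\omega)+\sum_jv_jt^{s_j}+\frac\gamma2\sum_{j,l}P_{jl}t^{s_j+s_l}+E,\qquad|E|\le n^Ct^{3T}.$$
Rounding $y_i$, $k(\omega)$ and $\gamma$ to precision $t^{3T}$ preserves this form, and takes $O(n^4\log n)$ bits.

Process the exponents in increasing order. Subtract the terms already found, and divide by the current power of $t$ and its known prefactor. This gives the next entry of $v$ or $P$ to within $n^Ct$, which is less than $1/(2Q^2)$ when $C_1$ is large. Continued fractions recover the entry exactly.

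Finally, evaluate (12) and round to integers. Since $v_j\ge1/Q$, polynomially many bits suffice for this step. The input does not depend on $i$, so every agent can do the same. ∎

**Remark 3.** For linear $k$ and $g$, Theorem 5 fails at any precision when $n\ge3$. In the star centered at node 1 we have $v_2=v_3$. Adding the edge $\{2,3\}$ leaves $v$, and hence $F(w)=v^Tw$, unchanged.

## VI. Case Study: Neural Network

Consider the neural network of [2], with resting potentials added:
$$\dot x_i=-\frac{x_i-\theta_i}{\tau_i}+\sum_{j\sim i}(\tanh x_j-\tanh x_i)+w_i,\qquad y_i=\tanh x_i.\tag{13}$$
The connected graph, the time constants $\tau_i\in[\frac12,1]$ and the potentials $\theta_i\in[-1,1]$ are all unknown.

The unforced equilibrium $\bar x$ lies in $[-1,1]^n$, as one sees from its extreme coordinates. Measured from it, the relations are
$$k_i(u)=\tanh(\bar x_i+\tau_iu)-\tanh\bar x_i.$$
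They satisfy a)–c) with an absolute constant, and $\varphi_i'(0)<5$. By (7), the network belongs to $\mathcal N(K)$ for $K=Cn(\Delta+5)^{D+1}$.

The experiments are also short. Let $x^*$ be the equilibrium for a constant input. The vectors $x-x^*$ and $\tanh x-\tanh x^*$ have the same signs, so the coupling cannot increase $\|x-x^*\|_1$. This norm therefore decays at least as fast as $e^{-t}$, and a waiting time of $C\log K$ per experiment meets the tolerance of Theorem 3.

**Corollary 1.** *For (13), any graph in $\mathfrak G_n$ can be recovered with probability at least $1-1/n$ by stimulating all neurons and recording one. The total duration, input amplitude, inverse error tolerance and computation are polynomial in $n$. The same holds for graphs of bounded degree and logarithmic diameter.*

Now take $\tau_i=1$ and $\theta_i=0$, and replace $\tanh x$ by its linearization $x$. By Theorem 2, the same task on $\mathfrak G_n$ requires recording $\Omega(n/\log^3n)$ neurons.

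## VII. Conclusion

For fully actuated networks with linear controllers, one steady-state output determines the network exactly when the unmeasured agents are nonlinear. Under the conditions of Definition 1, the weights can be recovered at polynomial cost, with noise and without a model of the agents. On dense graphs this separates nonlinear networks from their linearizations, which need $\Omega(n/\log^3 n)$ sensors at the same precision. The exponent in Theorem 3 is large, and we have not tried to optimize it. We leave open the efficient recovery of heterogeneous agents with nonlinear controllers, and efficient recovery with few actuators.

## Appendix

We prove Proposition 1, and then the two lemmas used for Theorem 3.

*Proof of Proposition 1.* Regard the left-hand side of (2) as a function of $u\in\mathbb R^n$. Its Jacobian $M\operatorname{diag}(k_i')$ is invertible, since $M$ is positive definite. Multiply (2) by $\operatorname{sign}(u_i)=\operatorname{sign}(y_i)$ and sum over $i$. Each edge contributes a nonnegative amount, so $\|u\|_1\le\|w\|_1$. The map is therefore proper. By Hadamard's theorem [18], a proper local diffeomorphism of $\mathbb R^n$ is a diffeomorphism. This gives i).

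The matrix $M$ is irreducible and positive definite, with nonpositive off-diagonal entries. Its inverse thus has positive entries. For $i\ne j$, row $i$ of $MX_j=e_j$ gives $(\varphi_i'+d_i)X_{ij}\le d_i\max_lX_{lj}$. The maximum can only be attained at $l=j$, which proves ii).

For iii), $M\succeq I/K$ gives $\|X\|\le K$. Hence
$$U=\frac{\partial u}{\partial w}=\big(I+L_y\operatorname{diag}(k_i')\big)^{-1}=I-L_yX$$
has norm at most $K^C$. Also $\partial_\xi U=-U\,\partial_\xi\big(L_y\operatorname{diag}(k_i')\big)\,U$. Repeated differentiation expresses each derivative of $y=k(u)$ as a sum of at most $n^C$ products of bounded length. The factors are entries of $U$, weights, and derivatives of $k_i,g_{ij}$ of order at most $p$. ∎

*Proof of Lemma 1.* Let
$$J(w)=\sum_j\frac1{v_j(w)}+\sigma^2\|w\|^2.$$
By d), $J(0)\le K^2$. On $\{J\le K^2\}$ we have $v_j\ge K^{-2}$ and $\|w\|\le K/\sigma$. Inputs within distance $K^{-C}$ of this set are regular, and there $\|\nabla J\|\lesssim1$ and $\|\nabla^2J\|\lesssim1$. From the measured $v$ and $H$ we obtain a vector $G$ with $\|G-\nabla J\|\le\sigma^2/4$.

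Starting at zero, replace $w$ by $w-\eta G$ as long as $\|G\|\ge\sigma^2$. For a sufficiently small step $\eta=K^{-C}$, Taylor's theorem shows that each step decreases $J$ by at least $\eta\|G\|^2/2\ge\eta\sigma^4/2$. The iteration stays in $\{J\le K^2\}$ and stops after $\lesssim\sigma^{-4}$ steps. At the final point $w$, we have $\|\nabla J\|\le2\sigma^2$.

Multiplying $\nabla J$ by $M$ and using (5), we get
$$c_j\varphi_j''+2\sigma^2(Mw)_j=O(\sigma^2),\qquad c_j=v_j\sum_l\frac{X_{jl}}{v_l^2}.\tag{14}$$
All terms in $c_j$ are positive, and the term $l=1$ equals $v_j^2/v_1^2$. Thus $1\lesssim c_j\lesssim1$. It remains to prove $\|w\|\lesssim1$, for then (14) gives $|\varphi_j''|\lesssim\sigma^2$.

Let $\Gamma=\{j:|u_j|\ge2K\ln(1/\sigma)\}$ and $z=Xw$. For $j\in\Gamma$, condition b) and (4) give $|\varphi_j''|=|k_j''(u_j)|(\varphi_j')^3\lesssim\sigma^2$. By (14),
$$|(M^2z)_j|=|(Mw)_j|\lesssim1\qquad(j\in\Gamma).\tag{15}$$
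For $j\notin\Gamma$, we have $|u_j|\le2KN\ln K\le2K^3$, and so $|y_j|\lesssim1$.

To compare $y$ with $z$, set
$$r_j=k_j(u_j)-u_jk_j'(u_j)=-\int_0^{u_j}s\,k_j''(s)\,ds.$$
Condition b) gives $|r_j|\le K^3$ for every $j$. Since $u_j=\varphi_j'\cdot(y_j-r_j)$, we have
$$w=u+Ly=My-\operatorname{diag}(\varphi_j')\,r.$$
Hence $z=y+O(1)$, and $|z_j|\lesssim1$ for $j\notin\Gamma$.

Move these coordinates to the other side of (15). What remains is $(M^2)_{\Gamma\Gamma}\,z_\Gamma=O(1)$. Every principal submatrix of $M^2$ has smallest eigenvalue at least $K^{-2}$, so $\|z_\Gamma\|\lesssim1$. Therefore $\|w\|=\|Mz\|\lesssim1$. ∎

*Proof of Lemma 2.* Define
$$b=X\mathbf 1,\qquad \lambda_j=\frac{(Xq)_j}{b_j},\qquad \mu_j=-\varphi_j'''v_jb_j.$$
At regular inputs, $1\lesssim v_j\le b_j\lesssim1$. Positivity of the entries of $X$ gives $|\lambda_j|\le1$.

For $i\ne j$, the difference $\lambda_i^0-\lambda_j^0$ is the inner product of $q$ with $X^0(e_i/b_i^0-e_j/b_j^0)$. By (8), this vector has a coordinate of modulus $\gtrsim1$. Conditioning on the other coordinates of $q$ gives $\Pr(|\lambda_i^0-\lambda_j^0|\le\gamma)\lesssim\gamma$. By a union bound, with probability at least $1-1/K$ all these gaps are $\gtrsim1$. They then remain $\gtrsim1$ at every quiet input, because $\|X-X^0\|\le\sigma^{7/8}$.

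Differentiate $H=-X\operatorname{diag}(\varphi_j''v_j)X$ at a quiet input. By (5), every term in which $X$ or $v$ is differentiated contains two curvature factors, and so is $O(\nu)$. Therefore
$$\hat A=X\operatorname{diag}(\mu_j)X+O(\nu),\qquad\hat B=X\operatorname{diag}(\mu_j\lambda_j)X+O(\nu).\tag{16}$$

To prove i), let $m$ satisfy (9), and let $j$ be an index with $\lambda_j$ closest to $\lambda$. Multiplying $(\hat B-\lambda\hat A)m$ by $M$ gives
$$|\mu_i(\lambda_i-\lambda)(Xm)_i|\lesssim\nu\qquad\text{for all }i.$$
For $i\ne j$ we have $|\lambda_i-\lambda|\gtrsim1$, so $|\mu_i(Xm)_i|\lesssim\nu$. Thus $z=\hat Am=\theta X_j+O(\nu)$ for some scalar $\theta$.

If $s=\|z\|\ge\sigma$, then $|\theta|\gtrsim s$, and $z/\theta=X_j+O(\nu/s)$ with $\nu/s\le\sigma^{3/4}$. By (3), the $j$-th entry of the positive vector $X_j$ exceeds each other entry by an amount $\gtrsim1$. The reported index is therefore $j$. The first entry of $X_j$ is $v_j\gtrsim1$, so $\hat v_jz/z_1=X_j+O(\nu/s)$.

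To prove ii), take a grid point $\lambda$ within $\nu$ of $\lambda_j$. By (16),
$$\hat AMe_j=\mu_jX_j+O(\nu),\qquad(\hat B-\lambda\hat A)Me_j=O(\nu).$$
Hence $K^{-C}Me_j$ satisfies (9) for a suitable $C$. The vector $z$ computed for this $\lambda$ then has norm at least $K^{-C}|\varphi_j'''|-K^C\nu$. If $|\varphi_j'''|$ exceeds $\sigma$ by a sufficiently large fixed power of $K$, this norm is at least $\sigma$ and is $\gtrsim|\varphi_j'''|$. By the proof of i), the reported index is $j$. ∎
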